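\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bl}{\beta_{\mathrm{lin}}}

\title{The Linear Capacity of Index Coding with Symmetric and Consecutive Interference for $U=D\ge 2m+3$,\\ and Its Optimality for Most $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the single unicast index coding problem with symmetric and consecutive interference, $K$ messages lie on a circle. Each receiver wants one message and knows its $m$ neighbors on either side. The next $U$ messages before and the next $D\ge U$ messages after are interference, and all the rest are known. Vaddi and Rajan bounded the broadcast rate from both sides. For $U=D$, their bounds meet only when $n=D+2m+1$ divides $K$. Write $K=qn+r$ with $0\le r<n$. For $U=D\ge 2m+3$ and every $K$, we prove that the optimal rate of vector linear codes is
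\[
\frac{K}{q(m+1)+\max\{0,r-D-m\}}.
\]
In the same range, we prove that nonlinear codes do no better for at least five sixths of the residues $r$. This holds for all residues if $m+1$ divides $D-1$, and for all but at most one if $D>m(m+1)$. In the remaining cases nonlinear codes can gain less than $1/q$. For $U<D$, we show that the broadcast rate is $n/(m+1)$ whenever $U=0$ or $K\ge n(6\lceil (n-1)/(D-U)\rceil+2)$.
\end{abstract}

\section{Introduction and Background}
\label{sec1}
In index coding \cite{BK,BBJK}, a transmitter broadcasts a function of several messages to receivers that already hold some of them. In a single unicast problem there are $K$ messages $x_0,\dots,x_{K-1}$, and receiver $R_k$ must recover $x_k$ from the broadcast and its side-information. The rate of a code is the length of the broadcast divided by the length of one message. The \emph{broadcast rate} $\beta$ is the infimum of the rates of all codes, and the capacity is $C=1/\beta$. We write $\bl\ge\beta$ for the infimum over vector linear codes over finite fields.

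Let $[i:j]$ denote the set of integers from $i$ to $j$, which is empty if $i>j$. Message indices are taken modulo $K$. The single unicast index coding problem with symmetric and consecutive interference, SUICP(SCI), has integer parameters $m\ge0$, $D\ge1$, $0\le U\le D$ and $K>U+D+2m$. Receiver $R_k$ knows every message except $x_k$ and those with indices in
\begin{equation*}
\I_k=[k-m-U:k-m-1]\cup[k+m+1:k+m+D].
\end{equation*}
Cyclic problems of this kind arise in topological interference management \cite{TIM}. Throughout the paper we put
\begin{gather*}
a=m+1,\qquad b=D+m,\qquad n=a+b=D+2m+1,\\
K=qn+r\quad(0\le r<n),\qquad s=n-r,\\
\omega=qa+\max\{0,r-b\}=(q+1)a-\min\{s,a\}.
\end{gather*}
Note that $q\ge1$, that $D-1=b-a$, and that $D\ge2m+3$ is equivalent to $b\ge3a$.

\subsection{Known results}
Vaddi and Rajan \cite{VR} introduced SUICP(SCI) and gave the bounds
\begin{equation}
\label{old}
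\frac na\le\beta\le\frac{vn+u}{va}\qquad\text{whenever }\gcd(vK,vn+u)\ge v(U+2m+1),
\end{equation}
for integers $u\ge0$ and $v\ge1$. Their lower bound is derived by counting dimensions in a linear code. The two bounds agree when $\gcd(K,n)\ge U+2m+1$, and the upper bound can always be made at most $K/(qa)$. For $U=D$ it cannot be made smaller. Indeed, if $g$ is the gcd in \eqref{old}, then the integer $vK/g$ is at most $q$, so $vn+u\ge g\ge vK/q$. Thus for $U=D$ the bounds leave a gap for every $r\ne0$.

Most other work concerns $m=0$. Maleki, Cadambe and Jafar \cite{MCJ} solved that case as $K\to\infty$. Codes and capacity results for finite $K$ appear in \cite{VR4,VR5,VR6,VR7}. The paper \cite{MCJ} also solves the problem with neighboring side-information, which includes SUICP(SCI) with $U=D$ and the smallest possible $K$. Blasiak, Kleinberg and Lubetzky \cite{BKL} used an entropy linear program to find $\beta$ for cycles, their complements and some other circulant graphs. Unions of related cyclic problems are studied in \cite{RK}. We know of no later improvement of \eqref{old} for general $m$.

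For $U=D$ the interference graph is the circulant with distances $a,\dots,b$. In the range considered here, its independence number is $\omega$ by work of Lih, Liu and Zhu \cite{LLZ}. That result identifies the best fractional clique cover, but it does not bound other codes, and we do not use it.

\subsection{Contributions}
Our converse for nonlinear codes uses the following condition:
\begin{equation}
\label{star}
\text{the closed interval with endpoints }\frac{D-1}{a}\text{ and }\frac{D-1}{s}\text{ contains an integer.}\tag{$\star$}
\end{equation}
\begin{itemize}
\item For $U=D\ge2m+3$ and every $K$, we prove that $\bl=K/\omega$. Hence the codes of \cite{VR} are optimal among linear codes in this range exactly when $r\le D+m$.
\item For $U=D\ge2m+3$, we prove that $\beta=K/\omega$ under \eqref{star}, and that $\beta>K/\omega-1/q$ always. Condition \eqref{star} holds for at least five sixths of the residues $r$, and for all of them if $m+1$ divides $D-1$.
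\item For $U<D$, we prove that $\beta=n/a$ if $U=0$ or $K\ge n(6\lceil (n-1)/(D-U)\rceil+2)$. No divisibility condition is needed.
\end{itemize}

Section \ref{sec2} proves the lower bounds and Section \ref{sec3} constructs the codes. Section \ref{sec4} combines them into capacity results. Section \ref{sec5} lists the cases that remain open.

\section{Lower Bounds on the Broadcast Rate of SUICP(SCI)}
\label{sec2}

\subsection{Arbitrary codes}
We use the entropy method of \cite{BKL}. Fix a code of rate $\rho$ for $t$-bit messages. Let the messages be independent and uniform, and let $Y$ be the broadcast. For a finite set $S$ of integers, define
\[
f(S)=\frac1{Kt}\sum_{k=0}^{K-1}H\big(Y\mid x_{(S+k)^c}\big),\qquad f(S\mid T)=f(S\cup T)-f(T),
\]
where complements are taken in $\mathbb Z_K$. We omit braces around singletons. The function $f$ is invariant under translation, $f(\emptyset)=0$, and $f\le\rho$. The chain rule $f(S\cup S'\mid T)=f(S\mid T)+f(S'\mid S\cup T)$ holds by definition.

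\begin{lemma}
\label{poly}
The quantity $f(S\mid T)$ is nonnegative, nondecreasing in $S$ and nonincreasing in $T$. If $T\subseteq\I_k$, then $f(k\mid T)=1$.
\end{lemma}
\begin{proof}
For $T\subseteq\mathbb Z_K$ and $k\notin T$, independence of the messages gives
\[
H(Y\mid x_{(T\cup k)^c})-H(Y\mid x_{T^c})=t-H(x_k\mid Y,x_{(T\cup k)^c}).
\]
This is nonnegative and nonincreasing in $T$. It equals $t$ if $T\subseteq\I_k$, because $R_k$ decodes. For $k\in T$ the left side is zero. Average over translations and apply the chain rule.
\end{proof}

Let $\alpha_\ell=f([1:\ell])$ and $d=\alpha_{D+1}-\alpha_D$. The increments $\alpha_{\ell+1}-\alpha_\ell=f(0\mid[1:\ell])$ are nonincreasing in $\ell$. The next lemma is the entropy form of the dimension count in \cite{MCJ,VR}.

\begin{lemma}
\label{basic}
For $1\le\ell\le D$ and $0\le j\le a$,
\[
\alpha_{\ell+j}-\alpha_\ell\ge j/a,\qquad \alpha_\ell\ge1+(\ell-1)d,\qquad d\ge1/a.
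\]
Moreover, $\beta\ge n/a$ for all $K,D,U$ and $m$.
\end{lemma}
\begin{proof}
We have $\alpha_{D+a}-\alpha_D=f([0:a-1]\mid[a:b])\ge f(0\mid[a:b])=1$. The three inequalities follow because $\alpha_1=1$ and the increments are nonincreasing. Finally, $\rho\ge f(0\cup[a:b])=1+\alpha_D\ge2+(D-1)/a=n/a$.
\end{proof}

\emph{For the rest of Section \ref{sec2} we assume $U=D$}, so that $\I_k=[k-b:k-a]\cup[k+a:k+b]$. The idea is that a code of rate near $n/a$ must nearly align each interval of messages with its translate by $n$. Going around the circle in $q$ steps, it must then nearly align the interval with its translate by $-r$, and decoding limits this. To obtain the exact rate, we follow a whole chain of nested intervals at once.

We begin with local estimates. For $j\in[0:a-1]$, put
\[
e_j=f\big(j\mid[-b:-a]\cup[j+1:b]\big).
\]
By the chain rule, $e_0+\dots+e_{a-1}=f([0:a-1]\mid\I_0)\ge1$. By translation,
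\begin{equation}
\label{ej}
f(z\mid T)\ge e_{z-k}\qquad\text{if }0\le z-k<a\text{ and }T\subseteq[k-b:k-a]\cup[z+1:k+b].
\end{equation}

\begin{lemma}
\label{gap}
\begin{enumerate}
\item[(i)] If $a\le\lambda\le b$ and $T\subseteq[\lambda-n:-a]\cup[\lambda:b]$, then $f([0:\lambda-1]\mid T)\ge\lambda/a$.
\item[(ii)] If $0\le\tau<a$ and $T\subseteq\I_{-\tau}$, then $f([0:a-\tau-1]\mid T)\ge1-\tau d$.
\item[(iii)] If $\tau\ge0$, then $f(0\mid[-b-\tau:-a])\ge1-\tau d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The left side is $\sum_{z=0}^{\lambda-1}f(z\mid[z+1:\lambda-1]\cup T)$. The inclusion in \eqref{ej} holds for each term and every $k\in[0:\lambda-a]$. Let $e_{j^*}\ge1/a$ be the largest $e_j$. Take $k=0$ for $z<j^*$, take $k=z-j^*$ for $j^*\le z\le j^*+\lambda-a$, and take $k=\lambda-a$ for larger $z$. The sum is then at least $\sum_je_j+(\lambda-a)e_{j^*}\ge\lambda/a$.

(ii) By Lemma \ref{poly} and the chain rule,
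\[
1\le f([-\tau:a-\tau-1]\mid\I_{-\tau})\le f([0:a-\tau-1]\mid T)+f([-\tau:-1]\mid[0:b-\tau]).
\]
The last term is at most $\tau d$, since $[0:b-\tau]$ has at least $D$ elements.

(iii) Similarly, $1=f(0\mid[-b:-a])\le f([-b-\tau:-b-1]\mid[-b:-a])+f(0\mid[-b-\tau:-a])$. The first term on the right is at most $\tau d$.
\end{proof}

\begin{definition}
\label{chain}
A \emph{chain} is a sequence of integers $1\le\ell_0<\dots<\ell_h\le D$, with $h\ge0$. Put $\ell_{-1}=0$, $\lambda_i=\ell_i-\ell_{i-1}$ and $A_i=[1-\ell_i:0]$. For an integer $y$, define
\[
\Psi(y)=\sum_{i=0}^hf\big(A_i\mid A_{i-1}\cup(A_i+y)\big).
\]
\end{definition}

This sum has the form of Kramer's causally conditioned entropy \cite{Kra}. It satisfies a triangle inequality.

\begin{lemma}
\label{tri}
For every chain, $\Psi(y+y')\le\Psi(y)+\Psi(y')$. In particular, $\Psi(-r)\le q\Psi(n)$.
\end{lemma}
\begin{proof}
Let $F_i=A_i+y$ and $G_i=A_i+y+y'$, and write unions by juxtaposition. Put $\eta_i=f(F_i\mid A_iG_i)$, so that $\eta_{-1}=0$. Expanding $f(A_iF_i\mid A_{i-1}G_i)$ in two ways gives
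\begin{align*}
f(A_i\mid A_{i-1}G_i)+\eta_i
&=f(F_{i-1}\mid A_{i-1}G_i)+f(F_i\mid F_{i-1}A_{i-1}G_i)+f(A_i\mid A_{i-1}F_iG_i)\\
&\le\eta_{i-1}+f(F_i\mid F_{i-1}G_i)+f(A_i\mid A_{i-1}F_i).
\end{align*}
Summing over $i$ gives $\Psi(y+y')+\eta_h\le\Psi(y')+\Psi(y)$, and $\eta_h\ge0$. The last claim follows from $qn\equiv-r\pmod K$.
\end{proof}

\begin{lemma}
\label{step}
For a chain, put $\ell_{h+1}=b+1$, so that $\lambda_{h+1}=b+1-\ell_h\ge a$. Let $g(\lambda)=\lambda/a$ for $\lambda\ge a$, and $g(\lambda)=1-(a-\lambda)d$ for $\lambda\le a$. Then
\begin{equation}
\label{master}
\rho\ge\alpha_{\ell_0}+\sum_{i=1}^{h+1}g(\lambda_i)+\frac{\Psi(-r)}q.
\end{equation}
In particular, if $\lambda_1,\dots,\lambda_h\ge a$, then
\begin{equation}
\label{master2}
\rho\ge\frac na+\frac{\Psi(-r)}q.
\end{equation}
\end{lemma}
\begin{proof}
Let $A_{h+1}=[-b:0]$ and $B_i=A_i\cup(A_i+n)$. For $0\le i\le h$,
\[
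f(B_i)-f(B_{i-1})=f(A_i+n\mid B_{i-1})+f\big(A_i\mid A_{i-1}\cup(A_i+n)\big).
\]
Hence
\[
\rho\ge f(B_h)+f(A_{h+1}+n\mid B_h)=\Psi(n)+\alpha_{\ell_0}+\sum_{i=1}^{h+1}f(A_i+n\mid B_{i-1}).
\]
After translation, the $i$th summand is $f([0:\lambda_i-1]\mid T)$ with $T=[\lambda_i-n:\ell_i-1-n]\cup[\lambda_i:\ell_i-1]$. If $\lambda_i\ge a$, Lemma \ref{gap}(i) applies because $\ell_i\le b+1$. If $\lambda_i\le a$, then $T\subseteq\I_{\lambda_i-a}$ because $\ell_{i-1}\le D$, and Lemma \ref{gap}(ii) applies. In both cases the summand is at least $g(\lambda_i)$. Lemma \ref{tri} now gives \eqref{master}. For \eqref{master2}, use $\alpha_{\ell_0}\ge1+(\ell_0-1)/a$ and $\sum_{i=1}^{h+1}\lambda_i=b+1-\ell_0$.
\end{proof}

\begin{theorem}
\label{lower}
Let $U=D\ge2m+3$ and $p=\lfloor b/a\rfloor$. If $r\le pa$ or \eqref{star} holds, then $\beta\ge K/\omega$. In all cases, $\beta>K/\omega-1/q$.
\end{theorem}
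\begin{proof}
By translation, $\Psi(-r)=\theta_0+\dots+\theta_h$, where
\[
\theta_i=f\big([0:\lambda_i-1]\;\big|\;[-r:\ell_i-1-r]\cup[\lambda_i:\ell_i-1]\big).
\]
If $r\le b$, then $K/\omega=n/a+r/(qa)$. Lemma \ref{basic} covers $r=0$. In Cases 1--3 we find a chain with $\lambda_1,\dots,\lambda_h\ge a$ and $\Psi(-r)\ge r/a$, which suffices by \eqref{master2}.

\emph{Case 1: $1\le r\le2a$.} Take $h=0$. If $r\le a$, let $\ell_0=r$. Then $\theta_0=\alpha_{2r}-\alpha_r\ge r/a$ by Lemma \ref{basic}. If $r>a$, let $\ell_0=r-a+1$. Since $r+1\le2a+1\le D$, the same lemma gives
\[
\theta_0\ge f(0\mid[-r:-a])+f([1:r-a]\mid[-r:0])\ge1+\frac{r-a}a=\frac ra.
\]

\emph{Case 2: $2a<r\le pa$.} Write $r=(h+1)a-\tau$ with $0\le\tau<a$. Then $h\ge2$ and $r+\tau\le b$. Take $\ell_i=1+ia$, so that $\ell_h\le D$. For $i<h$, the conditioning set in $\theta_i$ lies in $\I_0$, and so $\theta_i\ge1$. It remains to show that $\theta_1+\theta_h\ge2-\tau/a$. For $i\ge1$ we have
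\[
\theta_i=\sum_{z=0}^{a-1}f\big(z\mid[-r:ia-r]\cup[z+1:ia]\big).
\]
For $i=h$, apply \eqref{ej} with $k=\tau$ to the terms with $z\ge\tau$. This gives
\[
\theta_h\ge e_0+\dots+e_{a-\tau-1},
\]
which settles $\tau=0$. For $\tau>0$, let $\nu=e_{j^*}$ be the largest of $e_{a-\tau},\dots,e_{a-1}$. If $\nu\le1/a$, then $\theta_h\ge1-\tau/a$, as required.

Suppose that $\nu>1/a$. For $i=1$, the inclusion in \eqref{ej} holds for all $k\in[\tau-a:\tau]$, because $3a-\tau\le r\le b-\tau$. Use $k=\tau-a$ for $z<\tau$, and $k=z-j^*$ for $z\ge\tau$. Both choices lie in this range, and they give
\[
\theta_1\ge e_{a-\tau}+\dots+e_{a-1}+(a-\tau)\nu.
\]
Therefore $\theta_1+\theta_h\ge1+(a-\tau)\nu\ge2-\tau/a$.

\emph{Case 3: $pa<r\le b$, and \eqref{star} holds.} Here $s\ge a$. Let $h=p-1=\lfloor(D-1)/a\rfloor$. By \eqref{star}, $ha<r-a\le D-1\le hs$. We can therefore take $\ell_0=1$ and $\lambda_1,\dots,\lambda_h\in[a:s]$ with sum $r-a$. Then $\theta_0=1$. For $i\ge1$ we have $-r\ge\lambda_i-n$ and $\ell_i-1-r\le-a$, so Lemma \ref{gap}(i) gives $\theta_i\ge\lambda_i/a$. Thus $\Psi(-r)\ge r/a$.

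\emph{Case 4: $r>b$, and \eqref{star} holds.} Put $\tau=r-b=a-s$. For every chain with $\lambda_1,\dots,\lambda_h\ge s$,
\begin{equation}
\label{each}
\theta_i\ge1-\tau d\qquad(0\le i\le h).
\end{equation}
Indeed, $\ell_i\le D$ gives $\ell_i-1-r\le-a-\tau$. For $i=0$ we can thus use Lemma \ref{gap}(iii). For $i\ge1$, the conditioning set lies in $\I_{-\tau}$ and $[0:\lambda_i-1]$ contains $[0:a-\tau-1]$, so we can use Lemma \ref{gap}(ii). Define
\[
L_j(d)=2+(D-1)d-j(ad-1)+(j+1)\frac{1-\tau d}q.
\]
We use two chains. First, the chain consisting only of $\ell_0=D$ gives $\rho\ge L_0(d)$, by \eqref{master}, \eqref{each} and Lemma \ref{basic}. Second, \eqref{star} provides an integer $h$ with $hs\le D-1\le ha$. Take $\ell_0=1$ and $\lambda_1,\dots,\lambda_h\in[s:a]$ with sum $D-1$. Then \eqref{master} and \eqref{each} give $\rho\ge L_h(d)$.

The slope of $L_0$ is $D-1-\tau/q\ge0$. The slope of $L_h$ is $D-1-ha-(h+1)\tau/q\le0$. At $d^*=(q+1)/\omega$ we have $(1-\tau d^*)/q=s/\omega=ad^*-1$, and hence
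\[
L_h(d^*)=L_0(d^*)=\frac{2\omega+(b-a)(q+1)+s}{\omega}=\frac K\omega.
\]
The first chain gives $\rho\ge K/\omega$ if $d\ge d^*$, and the second does so if $d\le d^*$.

\emph{The bound without \eqref{star}.} We may assume $r>pa$. Use \eqref{master2} with $h=p-1$ and $\ell_i=1+ia$. If $r\le b$, each conditioning set lies in $\I_0$, so $\theta_i\ge1$ and $\rho\ge n/a+p/q$. This falls short of $K/\omega$ by $(r/a-p)/q<1/q$.

Now let $r>b$. Neither \eqref{each} nor the bound $\rho\ge L_0(d)$ used \eqref{star}. So $\rho\ge K/\omega$ if $d\ge d^*$. Otherwise $\theta_i\ge qs/\omega$, and $\rho\ge n/a+ps/\omega$. Since $K/\omega=n/a+bs/(a\omega)$, the shortfall is $(b/a-p)s/\omega<1/q$. These shortfalls do not depend on the code, so the strict inequality holds for $\beta$.
\end{proof}

\subsection{Vector linear codes}
For linear codes, condition \eqref{star} can be removed. We use a triangular form of the standard product argument for minrank \cite{Hae,Pee}. Triangular matrices play a similar role in bounds on Sperner capacity \cite{Blo}.

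\begin{lemma}
\label{had}
Let $\prec$ be a linear order on $\mathbb Z_K$. Let $M$ be a $K\times K$ matrix over an extension of a field $\F$, with $M_{kk}=1$ for all $k$, and with $M_{kl}=0$ whenever $k\prec l$ and $l\notin\I_k$. Then every vector linear code over $\F$ has rate at least $K/\operatorname{rank}M$.
\end{lemma}
\begin{proof}
Let the codeword be $\sum_kE_kx_k$, with $E_k\in\F^{N\times t}$. Since $R_k$ decodes, there is a matrix $P_k\in\F^{t\times N}$ with $P_kE_k=\mathbf I_t$ and $P_kE_l=0$ for $l\in\I_k$. The matrix with blocks $M_{kl}P_kE_l$ is block triangular with identity blocks on the diagonal, so it has rank $Kt$. Write $M_{kl}=\xi_ku_l$, with row and column vectors of length $\operatorname{rank}M$. The blocks equal $(\xi_k\otimes P_k)(u_l\otimes E_l)$. Hence $Kt\le N\operatorname{rank}M$.
\end{proof}

\begin{lemma}
\label{seq}
Let $b\ge3a$, $s\le b-a$ and $\sigma=\min\{s,a\}$. For a row vector $\phi$ of length $a$, let $\bar\phi$ consist of its first $\sigma$ coordinates. Over any infinite field there is a sequence $(\phi_i)_{i\in\mathbb Z}$ of period $b$ such that
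\begin{enumerate}
\item[(i)] $\bar\phi_{i-s}=\bar\phi_i$ for $0\le i<a$;
\item[(ii)] any $\sigma$ consecutive vectors $\bar\phi_i$ are independent;
\item[(iii)] any $a$ consecutive vectors $\phi_i$ are independent.
\end{enumerate}
\end{lemma}
\begin{proof}
We first choose the $\bar\phi_i$ on the period $[-s:b-s-1]$. If $s\ge a$, place copies of the ordered standard basis at $[-s:a-s-1]$ and $[0:a-1]$. These intervals are disjoint and lie in the period. If $s<a$, place $1+\lceil a/s\rceil$ consecutive copies of the ordered standard basis, starting at $-s$. They occupy fewer than $a+2s<b$ positions. In both cases (i) holds.

Fill the other positions with vectors of indeterminates. A run of $\sigma$ consecutive positions meets the prescribed vectors in at most a final segment of one copy and an initial segment of the next. Its prescribed vectors are therefore distinct basis vectors. So each of the finitely many determinants in (ii) is a nonzero polynomial, and some specialization makes all of them nonzero.

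Any $a$ consecutive vectors $\bar\phi_i$ now have rank $\sigma$. Thus each determinant in (iii) is a nonzero polynomial in the remaining coordinates, and we specialize once more.
\end{proof}

\begin{theorem}
\label{linear}
If $U=D\ge2m+3$, then $\bl\ge K/\omega$ for every $K$.
\end{theorem}
\begin{proof}
Theorem \ref{lower} covers $r\le2a$, so we may assume $s\le b-a$. Take the sequence of Lemma \ref{seq} over the algebraic closure of the field of the code. By (iii), there are column vectors $v_i$ with $\phi_iv_i=1$ and $\phi_{i-1}v_i=\dots=\phi_{i-a+1}v_i=0$. By periodicity,
\begin{equation}
\label{zero}
\phi_iv_{i+\delta}=0\qquad\text{for }0<\delta<a\text{ and for }b<\delta<n.
\end{equation}
For $0\le i<n$, let $\phi_i'$ be a vector with the same first $\sigma$ coordinates as $\phi_i$, chosen as follows. If $i<a$, take $\phi_i'=\phi_{i-s}$, using (i). If $i\ge a$, take a linear combination of $\phi_{i-\sigma},\dots,\phi_{i-1}$, using (ii).

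Write each $k\in[0:K-1]$ as $jn+i$, with $0\le j\le q$ and $0\le i<n$. Order the indices by increasing $i$, and break ties by increasing $j$. We define vectors with blocks numbered $0,\dots,q$, each of length $a$. Blocks that are not mentioned are zero.
\begin{itemize}
\item The column $u_k$ has $v_i$ in block $j$.
\item If $j\ge1$, the row $\xi_k$ has $\phi_i$ in block $j$ and $-\phi_i$ in block $j-1$.
\item If $j=0$, the row $\xi_k$ has $\phi_i$ in block $0$ and $-\phi_i'$ in block $q$.
\end{itemize}
Let $M_{kl}=\xi_ku_l$. Then $M_{kk}=1$. The sum of the blocks of each $\xi_k$ vanishes in its first $\sigma$ coordinates, so $\operatorname{rank}M\le(q+1)a-\sigma=\omega$.

We check the zero pattern required by Lemma \ref{had}. Let $k=jn+i\prec l=j'n+i+\delta$. The entry $M_{kl}$ can be nonzero only in the following two situations.

First, suppose $j'\in\{j,j-1\}$. Then $0<\delta<n$ and $M_{kl}=\pm\phi_iv_{i+\delta}$. By \eqref{zero}, this vanishes unless $a\le\delta\le b$. In that case $l\in\I_k$, because $l-k$ is $\delta$ or $\delta-n$.

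Second, suppose $j=0$ and $j'=q$. Then $0\le\delta<r-i$, $l-k\equiv\delta-r\pmod K$, and $M_{kl}=-\phi_i'v_{i+\delta}$. There are three ranges for $\delta$.
\begin{itemize}
\item If $r-b\le\delta\le r-a$, then $l\in\I_k$.
\item If $\delta<r-b=a-s$, then $\sigma=s$, and $\phi_i'$ is a combination of $\phi_{i-s},\dots,\phi_{i-1}$. Each of these annihilates $v_{i+\delta}$, by \eqref{zero}.
\item If $\delta>r-a$, then $i<a$ and $\phi_i'=\phi_{i-s}$. Since $b<\delta+s<n$, \eqref{zero} gives $M_{kl}=0$.
\end{itemize}
Lemma \ref{had} now gives the bound.
\end{proof}

\section{Vector Linear Index Codes of SUICP(SCI)}
\label{sec3}
Our first code is a fractional clique cover in the sense of \cite{BKL}.

\begin{theorem}
\label{cover}
For all $K,D,U$ and $m$, the rate $K/\omega$ is achieved by an $\omega$-dimensional vector linear code over every field.
\end{theorem}
\begin{proof}
Let
\[
J=\bigcup_{j=0}^{q-1}[jn:jn+m]\;\cup\;[qn:qn+r-b-1],
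\]
where the last block is empty if $r\le b$. Then $|J|=\omega$. Two elements of one block differ by at most $m$. Elements of different blocks are more than $b$ apart in both directions around the circle. Hence no element of $J$ interferes with another. Write $x_k=(x_{k,j})_{j\in J}$, and send the $K$ symbols
\[
c_i=\sum_{j\in J}x_{i+j,j},\qquad i\in\mathbb Z_K.
\]
Receiver $R_k$ knows every term of $c_{k-j}$ except $x_{k,j}$, so it recovers $x_k$.
\end{proof}

When $U<D$, a linear recurrence can absorb the remainder $r$.

\begin{lemma}
\label{rec}
Let $1\le\Delta<n$, $\gamma=\lceil(n-1)/\Delta\rceil$ and $K\ge(6\gamma+2)n$. Over some finite field $\F$ there are row vectors $w_k\in\F^n$, $k\in\mathbb Z_K$, such that any $n$ consecutive ones form a basis and
\begin{equation}
\label{span}
w_k\in\langle w_{k+n-\Delta},\dots,w_{k+n}\rangle\qquad\text{for all }k.
\end{equation}
\end{lemma}
\begin{proof}
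Work over the algebraic closure of $\F_2$, with the Zariski topology. Start from a basis $w_0,\dots,w_{n-1}$, and append vectors one at a time subject to \eqref{span}. Let $W_k$ have rows $w_k,\dots,w_{k+n-1}$. By \eqref{span}, every $W_k$ is invertible. It suffices to reach $W_K=W_0$, since the finitely many entries then lie in a finite field. We use two moves.
\begin{itemize}
\item The single step $w_{k+n}=w_k$ multiplies $W_k$ on the left by the cyclic shift matrix $\Pi$.
\item Let $B$ be invertible and lower triangular, with $B_{ij}=0$ for $i-j>\Delta$. The $n$ steps defined by $W_k=BW_{k+n}$ satisfy \eqref{span}, and multiply $W_k$ by $B^{-1}$.
\end{itemize}

Let $\mathcal B$ be the group of invertible lower triangular matrices. Neville elimination \cite{GP} clears the columns of $L\in\mathcal B$ one at a time, subtracting from each row below the diagonal a multiple of the preceding row. If no pivot vanishes, it expresses $L^{-1}$ as a product of $n-1$ invertible lower bidiagonal matrices. This happens on an open set $\Omega\subseteq\mathcal B$, which is nonempty because all pivots of the Pascal matrix $\big(\binom ij\big)$ equal $1$. Grouping the factors $\Delta$ at a time, we realize every $L\in\Omega$ in $\gamma n$ steps.

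Put $c=\lfloor n/2\rfloor$. In $(3\gamma+1)n$ steps we can then realize every product
\begin{equation}
\label{prod}
L_3\,\Pi^{n-c}L_2\,\Pi^cL_1,\qquad L_1,L_2,L_3\in\Omega.
\end{equation}
We claim that these products are dense in $GL_n$. Let $Q$ be the identity matrix with additional ones at $(i,n-1-i)$ for $0\le i<c$. Then $\Pi^cQ\Pi^{-c}\in\mathcal B$. Every upper right $j\times j$ minor of $Q$ is nonzero: its first $\min\{j,n-j\}$ rows are distinct unit vectors, and expanding along them leaves an empty or unit triangular matrix. By LU decomposition after reversing the columns, the matrices with all such minors nonzero form one double coset of $\mathcal B$. So $\mathcal BQ\mathcal B$ is dense. As $\Omega$ is dense in $\mathcal B$, the claim follows.

By Chevalley's theorem, the products \eqref{prod} contain a dense open set $\Gamma$. For every $G\in GL_n$, the sets $\Gamma$ and $G\Gamma^{-1}$ meet, so $G$ can be realized in $(6\gamma+2)n$ steps. Take $G=\Pi^{-K}$, and use single steps for the remaining $K-(6\gamma+2)n$ vectors. Since $\Pi^n=\mathbf I_n$, this gives $W_K=W_0$.
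\end{proof}

\begin{theorem}
\label{unequal}
Let $U<D$. If $U=0$ or $K\ge n(6\lceil(n-1)/(D-U)\rceil+2)$, then the rate $n/a$ is achieved by an $a$-dimensional vector linear code over some finite field.
\end{theorem}
\begin{proof}
If $U=0$, let the $w_k$ be the rows of a $K\times n$ Vandermonde matrix with distinct nodes. Otherwise take them from Lemma \ref{rec} with $\Delta=D-U$. We spread each message over $a$ consecutive vectors, as in the extended message symbols of \cite{VR}, and broadcast
\[
\sum_{k=0}^{K-1}\sum_{i=0}^{m}x_{k,i}\,w_{k+i}.
\]
At $R_k$, the interference after $x_k$ lies in $V=\langle w_{k+a},\dots,w_{k+n-1}\rangle$. If $U>0$, the interference before $x_k$ uses the vectors $w_l$ with $k-m-U\le l\le k-1$. For these, $l+n-\Delta\ge k+a$ and $l+n\le k+n-1$, so $w_l\in V$ by \eqref{span}. The vectors $w_k,\dots,w_{k+m}$ are independent modulo $V$. Hence $R_k$ decodes $x_k$.
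\end{proof}

\section{Capacity of Some SUICP(SCI)}
\label{sec4}

\begin{theorem}
\label{main}
Consider SUICP(SCI) with $U=D\ge2m+3$ and $K=q(D+2m+1)+r$, where $0\le r\le D+2m$. Then
\[
\bl=\frac{K}{q(m+1)+\max\{0,r-D-m\}}\qquad\text{and}\qquad\bl-\frac1q<\beta\le\bl.
\]
Moreover, $\beta=\bl$ whenever \eqref{star} holds. This includes
\begin{enumerate}
\item[(i)] every $K$, if $m+1$ divides $D-1$;
\item[(ii)] every $K$ with $r\ne D+m$, if $D>m(m+1)$;
\item[(iii)] at least five sixths of the residues $r$, for each $D\ge2m+3$.
\end{enumerate}
\end{theorem}
\begin{proof}
The rates follow from Theorems \ref{lower}, \ref{linear} and \ref{cover}. Statement (i) is immediate. For the others, we may write $D-1=ha+c$ with $0<c<a$ and $h\ge2$. Then \eqref{star} fails exactly when
\[
a-\frac{a-c}{h+1}=\frac{D-1}{h+1}<s<\frac{D-1}h=a+\frac ch.
\]
If $D>m(m+1)$, then $h\ge a-1$, and the only integer in this interval is $s=a$. This proves (ii). In general the interval is shorter than $a/h\le a/2$, so it contains at most $\lceil a/2\rceil$ integers. Since $a\ge2$ and $n\ge4a$, this number is at most $n/6$.
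\end{proof}

\begin{theorem}
\label{main2}
Consider SUICP(SCI) with $U<D$. If $U=0$ or $K\ge n(6\lceil(n-1)/(D-U)\rceil+2)$, then
\[
C=\frac{m+1}{D+2m+1}.
\]
\end{theorem}
\begin{proof}
Combine Lemma \ref{basic} and Theorem \ref{unequal}.
\end{proof}

The next result shows that Theorem \ref{main2} needs some restriction on $K$.

\begin{corollary}
\label{sand}
Let $2m+3\le U\le D$, and suppose that $K\le q(U+2m+1)+U+m$, where $q=\lfloor K/n\rfloor$. Then $\bl=K/(q(m+1))$. If $m+1$ also divides $U-1$, then $\beta$ has the same value.
\end{corollary}
\begin{proof}
Theorem \ref{cover} gives the upper bound. Replacing $D$ by $U$ only removes interference. The resulting problem has the same quotient $q$ and a remainder of at most $U+m$, so Theorem \ref{main} gives the lower bound.
\end{proof}

\begin{example}
Let $U=D=7$ and $m=2$, so that $n=12$. Theorem \ref{main}(i) gives $\beta$ for every $K$. Some values with $q=2$ are shown below.
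\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$K$&25&30&33&34&35\\
\hline
Lower bound of \cite{VR}&4&4&4&4&4\\
\hline
Upper bound of \cite{VR}&$25/6$&5&$11/2$&$17/3$&$35/6$\\
\hline
$\beta$&$25/6$&5&$11/2$&$34/7$&$35/8$\\
\hline
\end{tabular}
\end{center}
For $K=35$, neither earlier bound is tight. The optimal code of Theorem \ref{cover} uses $J=\{0,1,2,12,13,14,24,25\}$.
\end{example}

\begin{note}
For $r\le a$, Case 1 of Theorem \ref{lower} needs only $r\le D$ in place of $D\ge2m+3$. It therefore also settles the instance $K=71$, $U=D=5$, $m=2$, which is left between $10/3$ and $71/21$ in \cite{VR}. Here $q=7$ and $r=1$, so $\beta=71/21$.
\end{note}

\section{Conclusion}
\label{sec5}
For $U=D\ge2m+3$, we found the optimal linear rate of SUICP(SCI) for every $K$, and showed that it equals the broadcast rate under \eqref{star}. For $U<D$, we found the capacity for all sufficiently large $K$. When \eqref{star} fails, we have not ruled out a gain of less than $1/q$ by nonlinear codes. The cases $U=D\le2m+2$, and $0<U<D$ with small $K$, are also not settled here in general.

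\end{document}
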